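# Efficient Oracle Inequality for Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study instrumental regression when the singular functions of the conditional expectation operator are known and its eigenvalues are not. We prove an oracle inequality over all monotone spectral filters, with leading constant tending to one. Its noise level is the conditional variance of the response given both the regressor and the instrument, so the estimator can beat the spectral cut-off oracle by an arbitrarily large factor. It attains the exact minimax constant adaptively. A moment of any order $q>2$ suffices, whereas with two moments a logarithmic loss is unavoidable.

**Subject Class. MSC-2000:** 62G05, 62G20.

## Introduction

In demand estimation and in simultaneous equations, the error that links a response $Y$ to explanatory variables $X$ is typically correlated with $X$. When an instrument $W$ is available, one works with the model
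$$Y=\varphi(X)+U,\qquad \mathbf E(U|W)=0,\tag{1}$$
in which $\mathbf E(U|X)$ need not vanish. Conditioning on $W$ gives $\mathbf E(Y|W)=T\varphi$, where $Tf=\mathbf E(f(X)|W)$. This is an ill-posed inverse problem whose operator has to be learned from the sample. Identification and rates of convergence are treated in [NP03], [HH05], [DFFR11] and [CR11].

Loubes and Marteau [LM09] considered the choice of the regularization when the singular functions of $T$ are known. Assuming exponential moments and polynomially decaying eigenvalues, they bounded the risk of a data-driven spectral cut-off by that of the best cut-off, up to a factor $\log^4 n$ and remainder terms. For operators that are diagonal in the trigonometric basis, Johannes and Schwarz [JS10] obtained minimax rates without logarithms, for polynomial and exponential decay. Without known singular functions, Horowitz [Ho14] obtained adaptation up to a logarithmic factor, and Asin and Johannes [AJ16] an oracle bound up to a constant factor. See [CCK25] for the uniform norm and [TS26] for general function classes. Oracle inequalities with leading constant close to one are known in Gaussian sequence models; see [CT02], [Go10] and, for noisy eigenvalues, [CH05].

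We work in the framework of [LM09] and show that the usual oracle is itself inefficient. Its noise level at frequency $k$ is $\operatorname{Var}(Y\psi_k(W))$, where $\psi_k$ is a singular function. We replace this by the smaller quantity
$$\mathbf E\big[\operatorname{Var}(Y|X,W)\,\psi_k^2(W)\big].$$
Thus the part of the error explained by $(X,W)$, which is the source of endogeneity, is removed from the noise. We also remove the logarithmic factor, bring the leading constant to $1+o(1)$, compete with all monotone filters, and weaken the moment condition to $q>2$. The main theorem needs no assumption on the decay of the eigenvalues. Two lower bounds show that neither the noise level nor the restriction $q>2$ can be improved. To our knowledge, these results are new for model (1).

Several ingredients are borrowed. First-stage residuals are used as regressors in the control function method [NPV99]; here they only reduce variance, and no restriction beyond (1) is placed on the error. Noise reduction by auxiliary covariates in ordinary regression is studied in [Ef05]. Blockwise shrinkage comes from [EP84] and [CT02], and the median of means from [NY83]. The lower bounds follow the schemes of [Pi80] and of [Le90], [BL96].

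Section 1 presents the model and the estimator. Section 2 states the oracle inequality and its optimality. Section 3 contains technical lemmas and Section 4 the proofs.

## 1 Inverse problem and estimator for IV regression

We observe $n$ independent copies of $(Y,X,W)\in\mathbb R\times\mathbb R^d\times\mathbb R^{d'}$ satisfying (1). Let $\nu$ be the law of $(X,W)$. Let $L^2_X$ and $L^2_W$ be the $L^2$ spaces of its marginals, and let $\|\cdot\|$ be the norm of $L^2_X$. We are given an orthonormal basis $(\phi_k)_{k\ge1}$ of $L^2_X$ and an orthonormal system $(\psi_k)_{k\ge1}$ in $L^2_W$ such that
$$T\phi_k=\lambda_k\psi_k,\qquad \lambda_k\neq0 .$$
The $\lambda_k$ are unknown and satisfy $|\lambda_k|\le1$. Nothing else about $\nu$ is used to build the estimator. We write $\phi_k,\psi_k$ for $\phi_k(X),\psi_k(W)$ inside expectations. If $\varphi_k$ are the coefficients of $\varphi$, then
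$$\mathbf E[Y\psi_k]=\lambda_k\varphi_k,\qquad \mathbf E[\phi_k\psi_k]=\lambda_k .$$

Let $\mathcal H$ be the set of nonincreasing, finitely supported sequences $h=(h_k)$ with values in $[0,1]$. For a sequence of variances $\varsigma=(\varsigma_k)$, put
$$R(h,\varsigma)=\sum_k(1-h_k)^2\varphi_k^2+\frac1n\sum_kh_k^2\lambda_k^{-2}\varsigma_k .$$
Let $\sigma_k^2=\operatorname{Var}(Y\psi_k)$. The benchmark of [LM09] is the risk $R_0(m,\varphi)=R(\mathbf 1_{k\le m},\sigma^2)$ of the cut-off estimator that knows the eigenvalues. Ours is built from
$$\mu=\mathbf E(Y|X,W),\qquad \omega_k^2=\mathbf E[(Y-\mu)^2\psi_k^2].$$
Conditioning on $(X,W)$ gives
$$\sigma_k^2=\omega_k^2+\operatorname{Var}(\mu\psi_k),\qquad \mathbf E[U^2\psi_k^2]=\omega_k^2+\mathbf E\big[\mathbf E(U|X,W)^2\psi_k^2\big].$$
So $\omega_k^2$ is also below the variance obtained by subtracting the true $\varphi(X)$ from $Y$.

**Control variates.** Fix an integer $D\ge8$ and set $\varepsilon=1/D$. Let $(\chi_l)_{l\ge1}$ enumerate the indicators of the half-open boxes of $\mathbb R^{d'}$ with rational corners. Let $\mathcal C$ be the set of arrays $c=((c_l)_{l\le D},(c_{jl})_{j,l\le D})$ of $\ell^1$ norm at most $D$, and put $c_l=0$ for $l>D$. For a sequence $z$ with values in $[-1,1]$, define
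$$g_{c,z}(x,w)=\sum_{l\le D}c_l\psi_l(w)+\sum_{j,l\le D}c_{jl}\big(\phi_j(x)-z_j\psi_j(w)\big)\chi_l(w).$$
Since $\mathbf E(\phi_j|W)=\lambda_j\psi_j$, we have
$$\mathbf E[(Y-g_{c,z})\psi_k]+c_k=\lambda_k\varphi_k+\sum_{j,l\le D}c_{jl}(z_j-\lambda_j)\,\mathbf E[\psi_j\chi_l\psi_k].\tag{2}$$
This identity drives the construction. Subtracting $g_{c,z}$ reduces the variance at every frequency. The bias caused by $z\ne\lambda$ is square summable in $k$, by Bessel's inequality, so its cost does not grow with the number of frequencies. We set
$$v_k=\min_{c\in\mathcal C}\mathbf E[(Y-g_{c,\lambda})^2\psi_k^2],\qquad a_D=\min_{c\in\mathcal C}\mathbf E(\mu-g_{c,\lambda})^2 .$$

**The estimator.** Fix $q>2$, the order of the moment assumed below. Put
$$\kappa=\frac{20q}{q-2},\qquad \pi(x)=x\,\big(D\log(ex)\big)^{\kappa}\quad(x\ge1).$$
If $n<D^\kappa$, set $\varphi^\star=0$. Otherwise split the sample into parts $I_1,I_2,I_3$ of sizes $N=\lceil\varepsilon n\rceil$, $N$ and $n_3=n-2N\ge(1-3\varepsilon)n$.

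*First part.* Write $\mathbb E_1$ for the average over $I_1$. Let $\hat\lambda_k$ be $\mathbb E_1[\phi_k\psi_k]$ clipped to $[-1,1]$. Let
$$\hat v_k=\min_{c\in\mathcal C}\mathbb E_1[(Y-g_{c,\hat\lambda})^2\psi_k^2],$$
let $\hat c^{\,k}$ be the minimizer of least Euclidean norm, and put $\hat g_k=g_{\hat c^k,\hat\lambda}$. Define
$$\hat\Gamma(m)=\sum_{k\le m}\hat\lambda_k^{-2}(\hat v_k+\varepsilon)+\pi\Big(\max_{k\le m}\hat\lambda_k^{-2}\Big),\qquad \hat K=\max\{m\ge0:\hat\Gamma(m)\le n^2\}.$$
Here $\hat\Gamma(0)=0$, and $\hat\Gamma(m)=\infty$ if $\hat\lambda_k=0$ for some $k\le m$. Since $\hat\Gamma(m)\ge\varepsilon m$, we have $\hat K\le n^3$. For $k\le\hat K$, attach to an observation the statistic
$$Z_k=\hat\lambda_k^{-1}\big\{(Y-\hat g_k(X,W))\,\psi_k(W)+\hat c^{\,k}_k\big\}.$$

*Second part.* Put $S_b=D^\kappa(1+\varepsilon)^b$ and $\ell_b=1+b\log(1+\varepsilon)$. The blocks
$$B_b=\{1\le k\le\hat K: S_{b-1}<\hat\Gamma(k)\le S_b\},\qquad b\ge1,$$
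are intervals that partition $\{1,\dots,\hat K\}$. Empty blocks are ignored. Set
$$V_b=\frac1n\Big(\sum_{k\in B_b}\hat\lambda_k^{-2}(\hat v_k+\varepsilon)+\varepsilon^2S_b\Big),\qquad \tau_b^2=\frac{\varepsilon^4S_b}{n}.$$
Let $J_b=2\lceil\ell_b\rceil+5$, and form $2J_b$ disjoint groups of size $N_b=\lfloor N/(2J_b)\rfloor$ in $I_2$. For a nonempty block, $J_b\le9\ell_b\le18\log n$, so that $N_b\ge n/(36D\ell_b)$. Let $\bar Z^{(i)}$ be the average of $(Z_k)_{k\in B_b}$ over group $i$, and define
$$\tilde x_b=\operatorname*{median}_{1\le i\le J_b}\ \langle\bar Z^{(2i-1)},\bar Z^{(2i)}\rangle_+^{1/2},\qquad \hat x_b=(\tilde x_b-\tau_b)_+,\qquad \hat h_b=\frac{\hat x_b^2}{\hat x_b^2+V_b}.$$

*Third part.* With $\bar Z_k$ the average of $Z_k$ over $I_3$, set
$$\varphi^\star=\sum_b\hat h_b\sum_{k\in B_b}\bar Z_k\,\phi_k .$$

## 2 Main result

Two assumptions are in force. The estimator does not use their constants $C_1$ and $M$.

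**Bounded SVD functions.** $\|\phi_k\|_\infty\le C_1$ and $\|\psi_k\|_\infty\le C_1$ for all $k$.

**Moment condition.** $\mathbf E|Y|^q\le M^q$ and $\|\varphi\|\le M$.

The next assumption is used only where stated.

**IP: degree of ill-posedness.** $\lambda_Lk^{-t}\le|\lambda_k|\le\lambda_Uk^{-t}$ for all $k$, for some $t\ge0$ and $\lambda_L,\lambda_U>0$.

### 2.1 Oracle inequality

Let $\Lambda_m=\max_{k\le m}\lambda_k^{-2}$, and define the penalized risk
$$\bar R(h)=R(h,v+\varepsilon)+\frac1n\sum_{m\ge1}(h_m^2-h_{m+1}^2)\,\pi(\Lambda_m).$$
For the cut-off at $m$, the last term is $\pi(\Lambda_m)/n$.

**Theorem 2.1.** *There is a constant $C$, depending only on $C_1$, $M$ and $q$, such that for all $n\ge1$, all $D\ge8$ and every sequence of nonzero eigenvalues,*
$$\mathbf E\|\varphi^\star-\varphi\|^2\le\Big(1+\frac CD\Big)\inf_{h\in\mathcal H}\bar R(h)+\frac{CD^{\kappa+4}}n .$$
*Moreover,*
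$$\omega_k^2\le v_k\le\min\{\sigma_k^2+\lambda_k^2\varphi_k^2,\ \omega_k^2+C_1^2a_D\},\tag{3}$$
*and $a_D\to0$ as $D\to\infty$.*

No smoothness is required of $\mu$. The penalty involves only the largest of the $\lambda_k^{-2}$, $k\le m$, while the variance involves their sum. For exponential decay a penalty is needed even in Gaussian models with a known operator (see the discussion of Theorem 2 in [Go10]), although our power of the logarithm is not optimal. For polynomial decay the penalty is negligible.

**Corollary 2.2.** *Assume IP and put $\kappa'=(4t+2)(\kappa+1)$. Below, $C$ may also depend on $t,\lambda_L,\lambda_U$ and on the stated lower bound.*

*(i) If $\inf_k\sigma_k^2>0$, then*
$$\mathbf E\|\varphi^\star-\varphi\|^2\le\Big(1+\frac CD\Big)\inf_{h\in\mathcal H}R(h,\sigma^2)+\frac{CD^{\kappa'}}n\le\Big(1+\frac CD\Big)\inf_mR_0(m,\varphi)+\frac{CD^{\kappa'}}n .$$

*(ii) If $\inf_k\omega_k^2>0$, then*
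$$\mathbf E\|\varphi^\star-\varphi\|^2\le\Big(1+\frac CD+Ca_D\Big)\inf_{h\in\mathcal H}R(h,\omega^2)+\frac{CD^{\kappa'}}n .$$

Part (i) holds under the assumptions of [LM09]. For fixed $D$ it has a constant factor and a remainder of order $1/n$. For $D=8\vee\lfloor\log\log n\rfloor$ the factor tends to one, and the remainder is $n^{-1}$ times a power of $\log\log n$. Part (ii) goes below that oracle, as the following example shows.

**Example (circular design).** Let $W$ be uniform on $[0,1)$ and $X=W+V$ modulo $1$. Here $V$ is independent of $W$, with $\mathbf Ee^{2\pi ijV}=(1+|j|)^{-t}$ for some $t>0$; such a variable exists by Pólya's criterion. Then $\phi_k=\psi_k$ is the trigonometric basis, $\lambda_1=1$ and $\lambda_{2j}=\lambda_{2j+1}=(1+j)^{-t}$.

Take $\varphi_k=k^{-s-1/2}$ with $s>1/2$. Take $U=f(X,W)+\sigma\zeta$, where $\sigma>0$, $f$ is bounded with $\mathbf E(f|W)=0$, and $\zeta$ is an independent standard Gaussian variable. Then $\omega_k^2=\sigma^2$, while $\sigma_k^2\to\mathbf EY^2$ by the Riemann–Lebesgue lemma. If $\varsigma_k\to\bar\varsigma>0$, the best cut-off risk for the variances $\varsigma$ is equivalent to a fixed multiple of $(\bar\varsigma/n)^{2s/(2s+2t+1)}$. With the above choice of $D$, part (ii) therefore gives
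$$\limsup_{n\to\infty}\frac{\mathbf E\|\varphi^\star-\varphi\|^2}{\inf_mR_0(m,\varphi)}\le\Big(\frac{\sigma^2}{\mathbf EY^2}\Big)^{\frac{2s}{2s+2t+1}}<1 .$$
The bound tends to zero as $\mathbf Ef^2$ grows.

The condition $q>2$ marks the exact point at which logarithms can be avoided.

**Proposition 2.3.** *In the circular design, there is $c_0>0$ such that, for all large $n$ and every estimator $\hat\varphi$, some law satisfying (1) with $\mathbf EY^2\le3$, $\|\varphi\|\le1$ and $1\le\sigma_k^2\le6$ for all $k$ has*
$$\mathbf E\|\hat\varphi-\varphi\|^2\ge c_0\log n\,\Big(\inf_mR_0(m,\varphi)+n^{-1/2}\Big).$$

### 2.2 Rate of convergence and exact constant

Fix a design $\nu$ as above and numbers $s,Q,\sigma>0$. Let $\mathcal K$ be a nonempty compact subset of $\{f\in L^2(\nu):\mathbf E(f|W)=0\}$.

**Regularity condition.** $\mathcal P$ is the set of laws with design $\nu$ that satisfy (1) and
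$$\sum_kk^{2s}\varphi_k^2\le Q,\qquad \sup_k\omega_k^2\le\sigma^2,\qquad \mu-T\varphi\in\mathcal K,\qquad \mathbf E|Y|^q\le M^q .$$

We take $M\ge\sqrt Q$ so large that $M>\|f_0+\sigma\zeta\|_q$ for some $f_0\in\mathcal K$. Here $\zeta$ is standard Gaussian and independent of $(X,W)$, and $\|\cdot\|_q$ is the $L^q$ norm.

**Theorem 2.4.** *Let $D=D_n\to\infty$ with $\log D_n=o(\log n)$. In both cases below,*
$$\sup_{\mathcal P}\mathbf E\|\varphi^\star-\varphi\|^2\ \sim\ \inf_{\hat\varphi}\sup_{\mathcal P}\mathbf E\|\hat\varphi-\varphi\|^2\ \sim\ R_n^*,$$
*where the infimum includes estimators that know $\nu,\mathcal K,s,Q$ and $\sigma$.*

*(i) Under IP, put $\xi_k=\sigma^2/(n\lambda_k^2)$ and let $m>1$ solve $\sum_k\xi_kk^s(m^s-k^s)_+=Q$. Then $R_n^*=\sum_k\xi_k(1-(k/m)^s)_+$. If $|\lambda_k|\sim\lambda_\infty k^{-t}$, this gives*
$$R_n^*\sim\frac{\big((2s+2t+1)Q\big)^{\frac{2t+1}{2s+2t+1}}}{2t+1}\left(\frac{s\,\sigma^2}{(s+2t+1)\lambda_\infty^2\,n}\right)^{\frac{2s}{2s+2t+1}} .$$

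*(ii) If $\log(1/|\lambda_k|)\sim\varrho k^t$ with $\varrho,t>0$, then $R_n^*=Q\,(\log n/(2\varrho))^{-2s/t}$.*

Case (i) is Pinsker's formula at the noise level $\operatorname{Var}(Y|X,W)$. It does not depend on $\mathcal K$, so endogeneity has no first-order cost. It also shows that the variances $\omega_k^2$ in Corollary 2.2(ii) cannot be multiplied by a constant smaller than one. In case (ii) the bias dominates, as in supersmooth deconvolution [Ef97].

In conclusion, known singular functions make it possible to do as well as an observer who knows the operator and the function $\mu-T\varphi$. Two limitations remain. As in [LM09], the singular functions must be known, so our results do not contain those of [Ho14] or [AJ16]. Also, the exponent $\kappa$ was chosen to keep the proofs short, and the estimator is not calibrated for practical sample sizes.

## 3 Technical lemmas

The letter $C$ denotes constants depending only on $C_1$, $M$ and $q$. Note that $C_1\ge1$ and $\|g_{c,z}\|_\infty\le2C_1D$.

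**Lemma 3.1.** *The bounds (3) hold and $a_D\to0$. The convergence is uniform over any family of laws with the same design whose functions $\mu$ form a relatively compact subset of $L^2(\nu)$.*

PROOF. For bounded $g(X,W)$ we have $\mathbf E[(Y-g)^2\psi_k^2]=\omega_k^2+\mathbf E[(\mu-g)^2\psi_k^2]$. Also, $c=0$ gives $v_k\le\mathbf E[Y^2\psi_k^2]=\sigma_k^2+\lambda_k^2\varphi_k^2$. This proves (3).

Let $F\in L^2(\nu)$ be orthogonal to all $\phi_j\chi_l$. Completeness of $(\phi_j)$ gives $\mathbf E(F\chi_l|X)=0$ for each $l$. So the signed measure $F\,d\nu$ vanishes on products of a Borel set and a rational box, and $F=0$. The span of the $\phi_j\chi_l$ is therefore dense in $L^2(\nu)$.

The contraction $F\mapsto F-\mathbf E(F|W)$ fixes $\mu-T\varphi$ and maps $\phi_j\chi_l$ to $(\phi_j-\lambda_j\psi_j)\chi_l$. Hence $\mu-T\varphi$ is in the closed span of the latter functions. Moreover $T\varphi$ is in the closed span of the $\psi_l$. The sets $\{g_{c,\lambda}:c\in\mathcal C\}$ increase with $D$, and their union is the span of these two families. Thus $a_D\downarrow0$. Since $\sqrt{a_D}$ is a $1$-Lipschitz function of $\mu$, uniformity follows from Dini's theorem. $\square$

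In the rest of this section $n\ge D^\kappa$, so that $D\le D^{q/(q-2)}\le n^{1/20}$. Let $\mathcal F_1$ be generated by $I_1$, and $\mathcal F_2$ by $I_1$ and $I_2$. The triple $(Y,X,W)$ denotes an observation independent of both. Hoeffding's inequality gives
$$P(|\hat\lambda_k-\lambda_k|>x)\le2\exp\big(-Nx^2/(2C_1^4)\big).\tag{4}$$
Define $\Gamma(0)=0$ and
$$\Gamma(m)=\sum_{k\le m}\lambda_k^{-2}(v_k+\varepsilon)+\pi(\Lambda_m),\qquad K_0=\max\{m\ge0:\Gamma(m)\le D^2n\}.$$

**Lemma 3.2.** *There is an event $\Omega\in\mathcal F_1$ with $P(\Omega^c)\le Cn^{-4}$ on which*
$$\mathbf E[(Y-\hat g_k)^2\psi_k^2\,|\,\mathcal F_1]\le\hat v_k+C\varepsilon^2\qquad\text{for all }k\le n^3,\tag{5}$$
*and such that*
$$\mathbf E[\mathbf 1_\Omega\hat\Gamma(m)]\le(1+C\varepsilon)\Gamma(m)\qquad\text{for all }m\le K_0.\tag{6}$$

PROOF. Put $A=2C_1D^{q/(q-2)}$ and let $Y^A$ be $Y$ clipped to $[-A,A]$. Let $\mathcal A$ consist of $Y^A/A$ and the functions $\psi_l$, $\phi_j\chi_l$, $\psi_j\chi_l$ with $j,l\le D$. It has at most $4D^2$ elements, each bounded by $C_1$. Let $\Omega$ be the event on which:

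- (a) $|\hat\lambda_j-\lambda_j|\le\varepsilon^3$ for $j\le D$;
- (b) $|\hat\lambda_k-\lambda_k|\le\varepsilon|\lambda_k|$ for $k\le K_0$;
- (c) $|(\mathbb E_1-\mathbf E)[FF'\psi_k^2]|\le\varepsilon^2/A^2$ for $F,F'\in\mathcal A$ and $k\le n^3$.

We have $N\varepsilon^6\ge\sqrt n$ and $N\varepsilon^4/A^4\ge\sqrt n/C$. By Hoeffding's inequality and a union bound, (a) and (c) fail with probability at most $Cn^{-4}$.

For (b), note that $K_0\le D^3n\le n^2$, and let $k\le K_0$. If $\lambda_k^{-2}\le\sqrt n$, then $N\varepsilon^2\lambda_k^2\ge n^{7/20}$. Otherwise, $\pi(\lambda_k^{-2})\le D^2n$ gives $N\varepsilon^2\lambda_k^2\ge D^{\kappa-5}(\tfrac12\log n)^\kappa$. In both cases $N\varepsilon^2\lambda_k^2\ge(\log n)^2/C$. By (4), (b) fails with probability at most $Cn^{-4}$.

Now let $g=g_{c,z}$ be arbitrary. Since $|g|\le A$,
$$0\le(Y-g)^2-(Y^A-g)^2\le4Y^2\mathbf 1_{|Y|>A}.$$
The right side has mean at most $4M^qA^{2-q}\le C\varepsilon^2$. Also, $Y^A-g$ is a linear combination of elements of $\mathcal A$, with coefficients of $\ell^1$ norm at most $2A$. On $\Omega$, (c) therefore gives, simultaneously for all $c$, $z$ and $k\le n^3$,
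$$\mathbf E[(Y-g)^2\psi_k^2]\le\mathbb E_1[(Y^A-g)^2\psi_k^2]+C\varepsilon^2\le\mathbb E_1[(Y-g)^2\psi_k^2]+C\varepsilon^2 .$$
This proves (5).

Let $c$ attain the minimum defining $v_k$. By (a), $|g_{c,\hat\lambda}-g_{c,\lambda}|\le C_1\varepsilon^2$ on $\Omega$, so
$$\hat v_k\le(1+\varepsilon)\,\mathbb E_1[(Y-g_{c,\lambda})^2\psi_k^2]+C\varepsilon^3 .$$
Hence $\mathbf E[\mathbf 1_\Omega(\hat v_k+\varepsilon)]\le(1+C\varepsilon)(v_k+\varepsilon)$. By (b), $\hat\lambda_k^{-2}\le(1-\varepsilon)^{-2}\lambda_k^{-2}$ for $k\le K_0$. Finally, $\pi(yx)\le y(1+\log y)^\kappa\pi(x)$ for $x,y\ge1$. These three facts give (6). $\square$

Put $\theta_k=\mathbf E(Z_k|\mathcal F_1)$. Let $\Sigma_b$ be the covariance matrix of $(Z_k)_{k\in B_b}$ given $\mathcal F_1$, and let $\|\cdot\|_b$ be the Euclidean norm of the coordinates in $B_b$.

**Lemma 3.3.** *There is a random variable $\Delta\le CD^4$ such that*
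$$\sum_{k\le\hat K}\hat\lambda_k^2(\theta_k-\varphi_k)^2\le\Delta,\qquad P(n\Delta>x)\le3e^{-x/(CD^5)}\quad(x>0).\tag{7}$$
*For every nonempty block,*
$$\|\theta-\varphi\|_b^2\le\frac{CS_b\Delta}{(D\ell_b)^{\kappa}},\qquad \operatorname{tr}\Sigma_b\le CD^3S_b,\qquad \|\Sigma_b\|_{\rm op}\le\frac{CD^4S_b}{(D\ell_b)^{20}} .\tag{8}$$

PROOF. By (2),
$$\hat\lambda_k(\theta_k-\varphi_k)=(\lambda_k-\hat\lambda_k)\varphi_k+\sum_{j,l\le D}\hat c^{\,k}_{jl}(\hat\lambda_j-\lambda_j)\mathbf E[\psi_j\chi_l\psi_k].$$
We have $\sum_{j,l}(\hat c^{\,k}_{jl})^2\le D^2$, and $\sum_k\mathbf E[\psi_j\chi_l\psi_k]^2\le1$ by Bessel's inequality. By Cauchy–Schwarz, the first bound in (7) holds with
$$\Delta=2\sum_k\varphi_k^2(\hat\lambda_k-\lambda_k)^2+2D^3\sum_{j\le D}(\hat\lambda_j-\lambda_j)^2 .$$
This is a weighted sum of the $(\hat\lambda_k-\lambda_k)^2\le4$, with deterministic weights of total at most $CD^4$. By (4), $\mathbf E\exp\{N(\hat\lambda_k-\lambda_k)^2/(4C_1^4)\}\le3$. Convexity then gives $\mathbf E\exp\{N\Delta/(CD^4)\}\le3$, and (7) follows.

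Fix a nonempty block. Put $\alpha=\max_{k\in B_b}\hat\lambda_k^{-2}$ and $\beta=\sum_{k\in B_b}\hat\lambda_k^{-2}$. By the definition of $B_b$, we have $\varepsilon\beta\le S_b$ and $\pi(\alpha)\le S_b=D^\kappa e^{\ell_b-1}$. Considering separately $\log(e\alpha)\ge\ell_b/2$ and $\log(e\alpha)<\ell_b/2$, we get
$$\beta\le DS_b,\qquad \alpha\le CS_b(D\ell_b)^{-\kappa}.$$
The first two bounds in (8) follow, since $\|\theta-\varphi\|_b^2\le\alpha\Delta$ and $\operatorname{tr}\Sigma_b\le CD^2\beta$.

For the third, work conditionally on $\mathcal F_1$. Let $u$ be a unit vector indexed by $B_b$, and put $f=\sum_ku_k\hat\lambda_k^{-1}\psi_k$. Then $\mathbf Ef^2\le\alpha$ and $\|f\|_\infty^2\le C_1^2\beta$. By Hölder's inequality and $\kappa(1-2/q)=20$,
$$\mathbf E[Y^2f^2]\le M^2\|f\|_\infty^{4/q}(\mathbf Ef^2)^{1-2/q}\le CDS_b(D\ell_b)^{-20}.$$
Next write $\hat g_k=\sum_i\hat c^{\,k}_iF_i$. There are at most $2D^2$ functions $F_i$; they are bounded by $2C_1$ and do not depend on $k$. By orthonormality and Cauchy–Schwarz,
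$$\Big\|\sum_ku_k\hat\lambda_k^{-1}\hat g_k\psi_k\Big\|_{L^2(\nu)}\le2C_1\sum_i\Big(\sum_ku_k^2\hat\lambda_k^{-2}(\hat c^{\,k}_i)^2\Big)^{1/2}\le CD^2\sqrt\alpha .$$
The last two displays bound $u^\top\Sigma_bu$ as claimed. $\square$

Define $\eta_b=\big|\tilde x_b-\|\theta\|_b\big|+\|\theta-\varphi\|_b$ if $B_b$ is nonempty, and $\eta_b=0$ otherwise. Recall that $S_b$, $\ell_b$ and $\tau_b$ are deterministic.

**Lemma 3.4.** *For every $b\ge1$, $\ \mathbf E[\eta_b^2\mathbf 1_{\eta_b>\tau_b}]\le C\tau_b^2e^{-2\ell_b}$.*

PROOF. Let $u\ge1$ and $z=u\tau_b/2$. Condition on $\mathcal F_1$, with $B_b$ nonempty, and put $y=\|\theta\|_b$. The variable $H=\langle\bar Z^{(1)},\bar Z^{(2)}\rangle$ has mean $y^2$ and variance
$$\frac{2\theta^\top\Sigma_b\theta}{N_b}+\frac{\operatorname{tr}\Sigma_b^2}{N_b^2},$$
where $\theta$ is restricted to $B_b$. If $|H_+^{1/2}-y|>z$, then $|H-y^2|>z\max(y,z)$. By Chebyshev's inequality and (8), this has probability at most
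$$\frac{2\|\Sigma_b\|_{\rm op}}{N_bz^2}+\frac{\|\Sigma_b\|_{\rm op}\operatorname{tr}\Sigma_b}{N_b^2z^4}\le\frac{C}{(D\ell_b)^{20}}\Big(\frac{D^9\ell_b}{u^2}+\frac{D^{17}\ell_b^2}{u^4}\Big)\le\frac C{\ell_bu^2}=:p .$$
The median deviates from $y$ by more than $z$ only if at least half of the $J_b$ independent terms do. This has probability at most $\min\{1,(4p)^{J_b/2}\}$. Since $J_b/2\ge\ell_b+2$,
$$P(|\tilde x_b-y|>z\,|\,\mathcal F_1)\le u^{-4}(C/\ell_b)^{\ell_b+2}\le Cu^{-4}e^{-2\ell_b}.$$

By (8), the event $\|\theta-\varphi\|_b>z$ implies $n\Delta>u^2(D\ell_b)^\kappa/(CD^4)$. By (7), it has probability at most $3e^{-u^2\ell_b^2/C}\le Cu^{-4}e^{-2\ell_b}$.

Thus $P(\eta_b>u\tau_b)\le Cu^{-4}e^{-2\ell_b}$ for all $u\ge1$. Integrating this tail proves the lemma. $\square$

The conditional risk on a block, and its ideal counterpart, are
$$L_b=\|\hat h_b\theta-\varphi\|_b^2+\hat h_b^2\frac{\operatorname{tr}\Sigma_b}{n_3},\qquad \rho_b=\min_y\big\{(1-y)^2\|\varphi\|_b^2+y^2V_b\big\}.$$

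**Lemma 3.5.** *On $\Omega$, $\ L_b\le(1+C\varepsilon)\rho_b+CD^7\eta_b^2\mathbf 1_{\eta_b>\tau_b}$.*

PROOF. We drop the index $b$ and put $x=\|\varphi\|_b$. Then $\rho=x^2V/(x^2+V)$ and $|\tilde x-x|\le\eta$. By construction,
$$\tau^2\le\varepsilon^2V,\qquad V\le2D^4\tau^2,\qquad \|\hat h\theta-\varphi\|_b\le(1-\hat h)x+\hat h\eta .$$

Suppose $\eta\le\tau$. By (5), $\operatorname{tr}\Sigma/n_3\le(1+C\varepsilon)V$. Hence
$$L\le(1+\varepsilon)(1-\hat h)^2x^2+(1+D)\hat h^2\tau^2+(1+C\varepsilon)\hat h^2V\le(1+C\varepsilon)\big\{(1-\hat h)^2x^2+\hat h^2V\big\}.$$
The expression in braces equals $\rho+(x^2+V)(h^\circ-\hat h)^2$, where $h^\circ=x^2/(x^2+V)$. Since $x-2\tau\le\hat x\le x$,
$$0\le h^\circ-\hat h=\frac{V(x^2-\hat x^2)}{(x^2+V)(\hat x^2+V)}\le\frac{4\tau x}{x^2+V}.$$
So the expression in braces is at most $\rho(1+16\tau^2/V)\le(1+16\varepsilon^2)\rho$.

Suppose $\eta>\tau$. Then $|\hat x-x|\le2\eta$ and $(1-\hat h)\hat x\le\sqrt V$, so $\|\hat h\theta-\varphi\|_b\le3\eta+\sqrt V$. By (8), $\operatorname{tr}\Sigma/n_3\le CD^7\tau^2$. Therefore $L\le CD^7\eta^2$. $\square$

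## 4 Proofs

**PROOF OF THEOREM 2.1.** The last assertions are contained in Lemma 3.1. If $n<D^\kappa$, the risk is $\|\varphi\|^2\le M^2$ and the inequality is trivial. For $n\ge D^\kappa$ there are three steps. We first compare $\varphi^\star$ with the ideal blockwise rule. We then compare this rule with filters supported in $\{1,\dots,K_0\}$, and finally remove the restriction on the support.

*Step 1.* Since $I_3$ is independent of $\mathcal F_2$,
$$\mathbf E\big(\|\varphi^\star-\varphi\|^2\,|\,\mathcal F_2\big)=\sum_bL_b+\sum_{k>\hat K}\varphi_k^2 .$$
We have $\hat\lambda_k^{-2}\le n^2$ for $k\le\hat K$, and $\sum_{k\le\hat K}\hat\lambda_k^{-2}\le Dn^2$. By (7), the conditional risk is always at most $2n^2\Delta+2M^2+CD^3n\le Cn^3$. So $\Omega^c$ contributes at most $C/n$.

On $\Omega$ we apply Lemmas 3.4 and 3.5, together with
$$D^7\sum_{b\ge1}\tau_b^2e^{-2\ell_b}\le\frac{D^{\kappa+3}}n\sum_{b\ge1}(1+\varepsilon)^{-b}=\frac{D^{\kappa+4}}n .$$
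Writing $G=\sum_b\rho_b+\sum_{k>\hat K}\varphi_k^2$, we obtain
$$\mathbf E\|\varphi^\star-\varphi\|^2\le(1+C\varepsilon)\mathbf E[\mathbf 1_\Omega G]+CD^{\kappa+4}/n.\tag{9}$$

*Step 2.* For $h\in\mathcal H$, put $p_m=h_m^2-h_{m+1}^2\ge0$. Then $h_k^2=\sum_{m\ge k}p_m$, and
$$\bar R(h)-\sum_k(1-h_k)^2\varphi_k^2=\frac1n\sum_mp_m\Gamma(m)=\frac1n\sum_kh_k^2\big(\Gamma(k)-\Gamma(k-1)\big).\tag{10}$$
Assume that $h_k=0$ for $k>K_0$. We always have $G\le M^2$. By (6) and Markov's inequality,
$$P(\Omega,\ \hat K<K_0)=P(\Omega,\ \hat\Gamma(K_0)>n^2)\le CD^2/n .$$

On $\{\hat K\ge K_0\}$, bound $\rho_b$ by taking $y=h_{\min B_b}$. As $h$ is nonincreasing,
$$G\le\sum_k(1-h_k)^2\varphi_k^2+\sum_{m\le K_0}p_m\sum_{b:\,\min B_b\le m}V_b .$$
If $m\in B_{b'}$, the inner sum runs over the nonempty blocks with $b\le b'$, and
$$n\sum_{b\le b'}V_b\le S_{b'}+\varepsilon^2\sum_{b\le b'}S_b\le(1+2\varepsilon)S_{b'}\le(1+2\varepsilon)(1+\varepsilon)\hat\Gamma(m).$$
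Taking expectations and using (6) and (10), we get
$$\mathbf E[\mathbf 1_\Omega G]\le(1+C\varepsilon)\bar R(h)+CD^2/n.\tag{11}$$

*Step 3.* Let $h\in\mathcal H$ be arbitrary. Put $h'_k=h_k\mathbf 1_{k\le K_0}$, $y=h_{K_0+1}$ and $\mathsf t=\sum_{k>K_0}\varphi_k^2\le M^2$. Passing from $h$ to $h'$ does not increase the right side of (10). Moreover,
$$\mathsf t\le(1+\varepsilon)(1-y)^2\mathsf t+(1+D)y^2M^2,\qquad (1-y)^2\mathsf t\le\sum_{k>K_0}(1-h_k)^2\varphi_k^2 .$$
By (10), $\bar R(h)\ge y^2\Gamma(K_0+1)/n\ge y^2D^2$. Hence $\bar R(h')\le(1+\varepsilon+2M^2\varepsilon)\bar R(h)$. Applying (11) to $h'$ and inserting the result in (9) completes the proof. $\square$

**PROOF OF COROLLARY 2.2.** Under IP,
$$\pi(\Lambda_m)\le CD^\kappa m^{2t+1/2},\qquad \sum_{k\le m}\lambda_k^{-2}\ge m^{2t+1}/C .$$
So $\pi(\Lambda_m)\le\varepsilon\sum_{k\le m}\lambda_k^{-2}$ once $m$ exceeds a large multiple of $D^{2\kappa+2}$. For smaller $m$, $\pi(\Lambda_m)\le CD^{\kappa'}$. Since $\sum_mp_m\le1$, it follows that $\bar R(h)\le R(h,v+2\varepsilon)+CD^{\kappa'}/n$. As $\kappa'\ge\kappa+4$, Theorem 2.1 gives
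$$\mathbf E\|\varphi^\star-\varphi\|^2\le(1+C\varepsilon)\inf_{h\in\mathcal H}R(h,v+2\varepsilon)+CD^{\kappa'}/n.\tag{12}$$
For (i), (3) gives $v_k+2\varepsilon\le(1+C\varepsilon)\sigma_k^2+\lambda_k^2\varphi_k^2$, and the last term adds at most $M^2/n$. For (ii), (3) gives $v_k+2\varepsilon\le(1+C\varepsilon+Ca_D)\omega_k^2$. $\square$

**PROOF OF PROPOSITION 2.3.** Put $J=\lceil n^{3/(8t+4)}\rceil$, $a^2=\log n/(16n)$ and
$$K(w)=\sum_{|j|<J}(1-|j|/J)\cos\big(2\pi(2J+j)w\big).$$
This is the Fejér kernel multiplied by $\cos(4\pi Jw)$. Hence $\int|K|\le1$, $\|K\|_\infty\le J$ and $J/3\le\int K^2\le J$.

For $i=0,1$, let $P_i$ be the law of the sample when
$$Y=i\,aK(W)+(1+|K(W)|)^{1/2}\zeta .$$
The structural functions are $0$ and $\varphi^{(1)}=aT^{-1}K$. For large $n$ we have $a^2J\le1$ and $\|\varphi^{(1)}\|\le1$. Then $\mathbf EY^2\le3$ and $1\le\sigma_k^2\le6$ under both laws.

The frequencies of $K$ lie between $J$ and $3J$, so
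$$\|\varphi^{(1)}\|^2\ge a^2J^{2t+1}/3\ge n^{-1/4}\log n/48 .$$
The oracle risk is at most $6/n$ under $P_0$. Under $P_1$ it is at most $R_0(6J,\varphi^{(1)})\le C_tn^{-1/4}$, where $C_t$ denotes constants depending only on $t$. Finally,
$$\int\Big(\frac{dP_1}{dP_0}\Big)^2dP_0=\Big(\int_0^1e^{a^2K^2/(1+|K|)}\Big)^n\le(1+2a^2)^n\le n^{1/8}.$$

Suppose that the asserted inequality fails under both laws, and let $E=\{\|\hat\varphi\|>\|\varphi^{(1)}\|/2\}$. Markov's inequality gives $P_0(E)\le C_tc_0n^{-1/4}$ and $P_1(E^c)\le C_tc_0$. By Cauchy–Schwarz, $P_1(E)\le(n^{1/8}P_0(E))^{1/2}\to0$. This is a contradiction when $C_tc_0\le1/2$. $\square$

**PROOF OF THEOREM 2.4.** Here constants may depend on all fixed parameters. As the law ranges over $\mathcal P$, the function $\mu$ stays in the sum of $\mathcal K$ and the image under $T$ of a compact ellipsoid. By Lemma 3.1, $v_k\le\sigma^2+o(1)$ uniformly in $k$ and over $\mathcal P$.

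For the lower bounds we use the laws
$$Y=T\varphi(W)+f_0(X,W)+\sigma\zeta.\tag{13}$$
They satisfy (1), with $\mu-T\varphi=f_0$ and $\omega_k^2=\sigma^2$. They belong to $\mathcal P$ whenever $\varphi$ lies in
$$\Theta=\Big\{\varphi:\ \sum_kk^{2s}\varphi_k^2\le Q,\ \ \|T\varphi\|_q\le M-\|f_0+\sigma\zeta\|_q\Big\}.$$

*Upper bound in (i).* Under IP, $m\asymp n^{1/(2s+2t+1)}$ and $R_n^*\asymp m^{2t+1}/n\asymp m^{-2s}$. Take $h_k=(1-(k/m)^s)_+$. The bias term is at most $Qm^{-2s}$, which equals $\sum_k\xi_kh_k(1-h_k)$ by the definition of $m$. Adding the variance $\sum_k\xi_kh_k^2$ gives $R_n^*$. Since $D^{\kappa'}/n=o(R_n^*)$, (12) bounds the maximal risk by $(1+o(1))R_n^*$.

If $|\lambda_k|\sim\lambda_\infty k^{-t}$, Riemann sums give
$$Q\sim\frac{\sigma^2}{n\lambda_\infty^2}\,\frac{s\,m^{2s+2t+1}}{(s+2t+1)(2s+2t+1)},\qquad R_n^*\sim\frac{\sigma^2}{n\lambda_\infty^2}\,\frac{s\,m^{2t+1}}{(2t+1)(s+2t+1)} .$$
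Eliminating $m$ yields the explicit formula.

*Lower bound in (i).* Fix $\delta\in(0,1)$ and let $I=\{k:\delta m\le k<m\}$. In (13), let the $\varphi_k$, $k\in I$, be independent centered Gaussian variables with variances
$$\gamma_k=(1-\delta)\xi_k\big((m/k)^s-1\big),$$
and let the other coefficients vanish. This is a Gaussian linear model. Its posterior precision matrix $\Pi$ has diagonal entries $\Pi_{kk}=\gamma_k^{-1}+\sigma^{-2}\lambda_k^2\sum_{i\le n}\psi_k^2(W_i)$. By $(\Pi^{-1})_{kk}\ge1/\Pi_{kk}$ and Jensen's inequality, the Bayes risk satisfies
$$\mathbf E\operatorname{tr}\Pi^{-1}\ge\sum_{k\in I}\frac1{\gamma_k^{-1}+\xi_k^{-1}}\ge(1-\delta)\sum_{k\in I}\xi_kh_k\ge(1-C\delta)R_n^* .$$
The last step uses $\sum_{k<\delta m}\xi_k\le C\delta R_n^*$.

We check that the prior concentrates on $\Theta$. The sum $\sum_kk^{2s}\varphi_k^2$ has mean at most $(1-\delta)Q$. Its variance is at most $C/m$, because $k^{2s}\gamma_k\le C/m$. Put $r^2=Q(\delta m)^{-2s}$, so that $\sum_k\gamma_k\le r^2\to0$. Given $W$, the variable $T\varphi(W)$ is centered Gaussian with variance at most $C_1^2r^2$. So the prior mean of $\|T\varphi\|_q^q$ tends to zero. Hence $P(\varphi\notin\Theta)\to0$.

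Elements of $\Theta$ supported in $I$ have norm at most $r$. Projecting an estimator onto the ball of radius $r$ therefore does not increase its loss at these elements. Since $\mathbf E\|\varphi\|^4\le3r^4$, the event $\{\varphi\notin\Theta\}$ contributes at most $Cr^2P(\varphi\notin\Theta)^{1/2}=o(R_n^*)$ to the integrated risk of the projected estimator. The minimax risk is thus at least $(1-C\delta-o(1))R_n^*$. It remains to let $\delta\to0$.

*Case (ii).* Fix $\delta\in(0,1)$. Apply Theorem 2.1 to the cut-off at $m=\lfloor((1-\delta)\log n/(2\varrho))^{1/t}\rfloor$. Then $\Lambda_m\le n^{1-\delta+o(1)}$, so $\Gamma(m)/n\le n^{-\delta+o(1)}$. The maximal risk is at most $(1+o(1))Qm^{-2s}$.

Conversely, let $k=\lceil((1+\delta)\log n/(2\varrho))^{1/t}\rceil$. Consider (13) with $\varphi=\pm\sqrt Qk^{-s}\phi_k$; both functions are in $\Theta$ for large $n$. The Kullback divergence between the two samples is $2nQk^{-2s}\lambda_k^2/\sigma^2\to0$, so their total variation distance tends to zero. Since $\|\hat\varphi-\varphi\|^2+\|\hat\varphi+\varphi\|^2\ge2\|\varphi\|^2$, the minimax risk is at least $(1-o(1))Qk^{-2s}$. Letting $\delta\to0$ completes the proof. $\square$
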